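\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LP}{\mathrm{L}_\Pi}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Square-Root Law for Blockwise Mean-Field Approximation\\ of Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-negative matrix can be approximated in closed form by cutting it into blocks and replacing each block with the product of its marginals. We determine how many blocks this takes. Every non-negative matrix of rank $r$, whatever its size or non-negative rank, has a partition into $\exp(O(\sqrt{r/\eps}\,\log^2 r))$ blocks with KL error at most $\eps$. For $1/r\le\eps\le1$, some matrices require $\exp(\Omega(\sqrt{r/\eps}))$ blocks, even if they have an exact NMF with $r$ components. On an arbitrary input, $\exp(O(\sqrt{r/\eps}\,\log r))$ blocks come within $\eps$ of the globally optimal KL-NMF. The main tool is an inequality showing that non-negativity forces the interaction between rows and columns to decay quickly under Gaussian observations. It also gives $\widetilde O(\sqrt r)$-bit protocols, under all product distributions, for Boolean matrices of approximate rank $r$.
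\end{abstract}

\section{Introduction}

Low rank approximation in the \emph{KL divergence} is a standard way to summarize count data. It is usually performed by non-negative matrix factorization (KL-NMF), a non-convex problem that is solved iteratively \citep{hien}. Rank one is an exception, as the optimum is the product of the marginals \citep{huang}. \citet{gs20} interpreted this formula as a \emph{mean-field approximation} and built \emph{Legendre rank reduction} on it. Their method groups the columns and replaces each group with its mean-field approximation. They later extended it to tensors \citep{gs21}.

Legendre rank reduction is optimal for the selected groups, and it was competitive with KL-NMF in experiments at small ranks. This leaves open how far the principle reaches: \emph{how many mean-field blocks are needed to capture a structure of rank $r$?} Grouping only the columns is a form of channel quantization \citep{kartowsky}, and it can require a number of groups exponential in $r$. But the closed formula applies equally to any partition into submatrices. We show that with such partitions the exponent drops from $r$ to $\sqrt r$, and no further.

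The closest earlier result is the theorem of \citet{lovett16}, sharpened by \citet{sudakov}, that a $0/1$ matrix of rank $r$ can be cut into $\exp(\widetilde O(\sqrt r))$ constant blocks. These proofs find one large constant block and then reduce the rank as in \citet{nisan}. That step needs an exactly constant block, which a real matrix need not have. For real matrices, even bounded ones, the published bounds that we know of are exponential in $r$ \citep{gal}. Weak regularity \citep{frieze} needs few blocks, but it controls only the cut norm.

We choose the blocks by observing rows and columns through Gaussian noise, as in the measure decompositions of \citet{eldan} and \citet{elalaoui}. To analyze them we use the polynomial approximation behind Pisier's $K$-convexity estimate \citep{pisier}. That argument needs a two-sided bound on the entries, and non-negativity gives only one side. We obtain the other side from the monotonicity of Gaussian interpolation between convex functions, which also underlies the correlation inequality of \citet{hu}. \citet{bizeul} overcame a similar lack of symmetry in convex geometry by other methods.

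We make three contributions.
\begin{itemize}
\item We bound the error of $K$ blocks on any non-negative matrix of rank $r$ by $\log(1+\widetilde O(r)/\log^2K)$. On arbitrary inputs, we obtain the same bound on the excess error over the best KL-NMF.
\item We prove a lower bound for all partitions that matches up to logarithmic factors.
\item We extend the square-root bound on communication from rank to approximate rank, for product distributions.
\end{itemize}

\section{The Blockwise Rank Reduction}

We first describe the reduction and its guarantees. A \emph{probability matrix} is a non-negative matrix whose entries sum to one, and $\KL(P;Q)=\sum_{ij}P_{ij}\log(P_{ij}/Q_{ij})$. The \emph{non-negative rank} of a matrix is the least number of non-negative rank-$1$ matrices that sum to it. It can be much larger than the rank. Logarithms are natural, $0/0=0\log0=0$, and $C,c,C_1,c_1,\dots$ are positive absolute constants. We write
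\[
\lambda=\log(2r).
\]

\subsection{Legendre Rank-1 Reduction on Blocks}

A \emph{block} is a product $I\times J$ of a set of rows and a set of columns, not necessarily contiguous. For a partition $\Pi$ of the entries of $P$ into blocks, define
\[
\LP(P)_{ij}=\frac{\bigl(\sum_{j'\in J}P_{ij'}\bigr)\bigl(\sum_{i'\in I}P_{i'j}\bigr)}{\sum_{i'\in I,\,j'\in J}P_{i'j'}}
\qquad\text{for }(i,j)\in I\times J\in\Pi .
\]
Given $\Pi$, this takes linear time to compute, and its non-negative rank is at most $|\Pi|$. Legendre rank reduction is the case in which every block contains all rows. We call $\Pi$ \emph{recursive} if it arises from the whole matrix by repeatedly splitting the rows or the columns of one block.

Suppose that a probability matrix $Q'$ has rank at most one on each block. On each block, $\log Q'$ is then a sum of a row term and a column term, while $P$ and $\LP(P)$ have the same row and column sums. This gives the Pythagorean identity $\KL(P;Q')=\KL(P;\LP(P))+\KL(\LP(P);Q')$, and hence
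\begin{equation}\label{eq:opt}
\KL(P;\LP(P))\le\KL(P;Q').
\end{equation}

A standard example shows why columns alone are not enough. Index the rows by $(l,a)\in[s]\times\{0,1\}$ and the columns by $y\in\{0,1\}^s$, and let $P$ be uniform on the entries with $y_l=a$. Its rank is at most $2s$. If $T(y)$ assigns the columns to $K$ groups, the error is $\log2-\frac1s\sum_l I(y_l;T)\ge\log2-(\log K)/s$.

\subsection{Selection of Blocks}

Let $Q$ be a probability matrix of rank $r$, and let $M$ be its density with respect to the product of its marginals. We select a partition as follows.

\medskip
\noindent\textbf{STEP1} Factor $M_{ij}=\langle u_i,v_j\rangle$. Cluster the rows and the columns by noisy copies of $u_i$ and $v_j$, until $M$ is nearly a row term plus a column term on each block of the grid.

\noindent\textbf{STEP2} Within each block, group the rows by their means and the columns by their means. Now $M$ is nearly constant on each block.

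\noindent\textbf{STEP3} Repeat inside the blocks that come from rare clusters or have very large or small means. These carry at most half of the mass.
\medskip

Let $\mathrm{err}(r,K)$ be the supremum of $\min_{|\Pi|\le K}\KL(P;\LP(P))$ over probability matrices $P$ of all sizes and rank at most $r$. Theorems~\ref{th:main} and~\ref{th:lower} will give, for $1\le\log K\le cr$,
\begin{equation}\label{eq:law}
c\log\Bigl(1+\frac{r}{\log^2K}\Bigr)\;\le\;\mathrm{err}(r,K)\;\le\;\log\Bigl(1+\frac{C^2\lambda^4\,r}{\log^2K}\Bigr).
\end{equation}
Theorems~\ref{th:main} and~\ref{th:nmf} also cover inputs that do not have low rank. In that case the partition is built from a low rank comparison matrix $Q$. We do not claim an efficient way to find the best $Q$.

\section{Theoretical Analysis}

\subsection{Reminder on Gaussian Channels}

We use four known facts. Here $g$ is a standard Gaussian vector in $\R^r$.

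\begin{itemize}
\item[(F1)] Let $f,h:\R^r\to\R^r$ be smooth and bounded, with bounded Jacobians $Df,Dh$. Let $g_\rho$ be a $\rho$-correlated copy of $g$, and put $\varphi(\rho)=\E\langle f(g),h(g_\rho)\rangle$. The Hermite expansion \citep[Chapter 11]{odonnell} gives $\varphi(\rho)=\sum_{k\ge0}a_k\rho^k$ for $|\rho|<1$, with
\[
\sum_{k\ge1}|a_k|\le\bigl(\E\|f-\E f\|^2\;\E\|h-\E h\|^2\bigr)^{1/2},
\qquad
\varphi'(\rho)=\E\tr\bigl(Df(g)^{\top}Dh(g_\rho)\bigr).
\]
\item[(F2)] If a polynomial of degree at most $d$ is bounded by $1$ in absolute value on a closed interval of length $\ell$, then its derivative is bounded there by $2d^2/\ell$. This is A.~A.~Markov's inequality \citep[Section 5.1]{borwein}.
\item[(F3)] If $u$ is independent of $g$, then $I(u;\sqrt t\,u+g)\le\frac t2\tr\Cov(u)$, by the capacity bound for the Gaussian channel.
\item[(F4)] Any pair $(X,\theta)$ with finite mutual information can be realized as $\theta=F(X,Z)$, where $Z$ is independent of $X$ and $H(\theta\mid Z)\le3I(X;\theta)+3$. This is a weak form of the strong functional representation lemma \citep[Theorem 1]{li}, whose bound in bits is $I+\log_2(I+1)+4$.
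\end{itemize}

\subsection{Decay of Interaction}

In this subsection, $i\sim\mu$ and $j\sim\nu$ are independent row and column indices, and
\[
M_{ij}=\langle u_i,v_j\rangle\ge0,\qquad u_i,v_j\in\R^r,\qquad \E M\le1 .
\]
Let $\cI$ and $\cJ$ be partitions of the rows and of the columns into \emph{cells}. We use the same letters for the random cells containing $i$ and $j$, so that $H(\cI)$ and $H(\cJ)$ are their entropies. Define the row, column and block means
\[
M_1=\E[M\mid i,\cJ],\qquad M_2=\E[M\mid\cI,j],\qquad M_0=\E[M\mid\cI,\cJ],
\]
and the \emph{interaction}
\[
\Gamma=M-M_1-M_2+M_0=\bigl\langle u-\E[u\mid\cI],\;v-\E[v\mid\cJ]\bigr\rangle .
\]
With $A=\E\Cov(u\mid\cI)$ and $B=\E\Cov(v\mid\cJ)$, independence gives $\E\Gamma^2=\tr(AB)$.

The next lemma is the key step.

\begin{lemma}[Decay of interaction]\label{lem:key}
Suppose that $\tr A,\tr B\le\tau$, and put $d=\lceil\log_2(2+\tau)\rceil$. For $t>0$, let $\theta=\sqrt t\,u+g$ and $\theta'=\sqrt t\,v+g'$ with independent standard Gaussian noises. Then $A_t=\E\Cov(u\mid\cI,\theta)$ and $B_t=\E\Cov(v\mid\cJ,\theta')$ satisfy
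\[
\tr(A_tB_t)\le 4d^2/t .
\]
\end{lemma}

\begin{proof}
The posterior mean of $u$ in a cell $I$ is
\[
\hat u_I(\theta)=\frac{\sum_{i\in I}\mu_iu_i\exp(\sqrt t\langle\theta,u_i\rangle-t\|u_i\|^2/2)}{\sum_{i\in I}\mu_i\exp(\sqrt t\langle\theta,u_i\rangle-t\|u_i\|^2/2)},
\]
and its Jacobian is $\sqrt t\,\Cov(u\mid I,\theta)$. Let $I(i)$ be the cell of $i$, and average over the row with the noise held fixed:
\[
f(g)=\sum_i\mu_i\,\hat u_{I(i)}(\sqrt t\,u_i+g).
\]
The vector $f(g)$ lies in the convex hull of the $u_i$, and $Df(g)$ is symmetric, positive semidefinite and bounded. We have $\E f=\E u$ and $\E Df=\sqrt t\,A_t$. Jensen's inequality gives
\[
\E\|f-\E f\|^2\le\E\bigl\|\E[u\mid\cI,\theta]-\E[u\mid\cI]\bigr\|^2\le\tr A\le\tau .
\]
Define $h$ from the columns in the same way, and let $\varphi$ be as in (F1). Then
\[
\varphi(0)=\E M\le1,\qquad \varphi'(0)=t\tr(A_tB_t),\qquad \sum_{k\ge1}|a_k|\le\tau .
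\]
Every value $\langle f(g),h(g_\rho)\rangle$ is a convex combination of entries of $M$, so $\varphi\ge0$. The product of two positive semidefinite matrices has non-negative trace, so $\varphi'\ge0$. Together these give
\[
0\le\varphi(\rho)\le\varphi(0)\le1\qquad\text{for }-1<\rho\le0 .
\]
Let $p(\rho)=\sum_{k\le d}a_k\rho^k$. On $[-1/2,0]$ we have $|\varphi-p|\le\tau2^{-d-1}\le1/2$, and therefore $|p-1/2|\le1$. By (F2), $\varphi'(0)=p'(0)\le4d^2$.
\end{proof}

We next turn the noisy observations into partitions.

\begin{lemma}\label{lem:refine}
In the setting of Lemma~\ref{lem:key}, let $\delta>0$. Then $\cI$ and $\cJ$ have refinements for which $\E\Gamma^2\le\delta$, and for which $H(\cI)+H(\cJ)$ is larger by at most $96d^2\tau/\delta+12$.
\end{lemma}

\begin{proof}
Take $t=16d^2/\delta$, so that $\tr(A_tB_t)\le\delta/4$. In each cell $I$, apply (F4) to the conditional law of $(i,\theta)$. Collecting the resulting variables gives $\theta=F(i,Z)$ with $Z$ independent of $i$. Let $\cI_Z$ refine $\cI$ by the value of $F(\cdot,Z)$. By (F3) and (F4),
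\[
\E_Z\bigl[H(\cI_Z)-H(\cI)\bigr]\le 3t\tau/2+3 .
\]
Let $A_Z$ be the matrix $A$ of the partition $\cI_Z$. The law of total covariance gives $\E_ZA_Z=\E\Cov(u\mid\cI,\theta,Z)\preceq A_t$.

Construct $\cJ_{Z'}$ and $B_{Z'}$ with an independent $Z'$. Then
\[
\E\tr(A_ZB_{Z'})=\tr(\E A_Z\,\E B_{Z'})\le\tr(A_tB_t)\le\delta/4 .
\]
Thus $\tr(A_ZB_{Z'})>\delta$ has probability at most $1/4$. The total increase of entropy exceeds $6t\tau+12$ with probability at most $1/2$. Some value of $(Z,Z')$ avoids both events.
\end{proof}

The rank enters when we choose the factorization.

\begin{proposition}\label{prop:grid}
Let $M\ge0$ have rank at most $r$, with $\E M\le1$ and $\E M^2\le r$. For $0<\eps\le r$ there are partitions $\cI,\cJ$ with
\[
\E\Gamma^2\le\eps,\qquad H(\cI)+H(\cJ)\le C_1\lambda^2\sqrt{r/\eps}.
\]
\end{proposition}

\begin{proof}
The trivial partitions have $\E\Gamma^2\le\E M^2\le r$. Suppose that the current partitions have $\tr(AB)\le2\delta\le r$. We refine them so that $\E\Gamma^2\le\delta$.

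Add a small multiple of the identity to $A$ and $B$ to obtain positive definite $A',B'$ with $\tr(A'B')\le4\delta$. Write $A'^{1/2}B'A'^{1/2}=OD^2O^\top$ with $O$ orthogonal and $D$ positive diagonal, and put $T=D^{1/2}O^\top A'^{-1/2}$. Then
\[
TA'T^\top=T^{-\top}B'T^{-1}=D,\qquad \tr D\le\sqrt{r\tr D^2}\le2\sqrt{r\delta}.
\]
Replacing $u_i$ by $Tu_i$ and $v_j$ by $T^{-\top}v_j$ changes neither $M$ nor $\Gamma$. Hence Lemma~\ref{lem:refine} applies with $\tau=2\sqrt{r\delta}\le2r$ and $d=O(\lambda)$. It adds entropy $O(\lambda^2\sqrt{r/\delta})$.

Use this for $\delta=r/2,r/4,\dots$ until $\delta\le\eps$. The costs form a geometric series with sum $O(\lambda^2\sqrt{r/\eps})$.
\end{proof}

\subsection{Low Rank and Mean-Field Approximation}

Let $Q$ be a probability matrix of rank at most $r$, with marginals $\mu$ and $\nu$. We ignore zero rows and columns, which can be assigned to any part of a split. Put $M_{ij}=Q_{ij}/(\mu_i\nu_j)$, and take expectations under $\mu\times\nu$. By the Cauchy--Schwarz inequality, the matrix $(Q_{ij}/\sqrt{\mu_i\nu_j})$ has operator norm at most one. Its squared Frobenius norm is therefore at most $r$, so
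\begin{equation}\label{eq:moments}
\E M=1,\qquad \E M^2\le r .
\end{equation}

\begin{lemma}\label{lem:round}
For $0<\eps\le r$, there is a recursive partition of $Q$ into at most $\exp(C_2\lambda^2\sqrt{r/\eps})$ blocks, each labeled finished or unfinished, with the following properties. The unfinished blocks have total $Q$-mass at most $1/2$. Each finished block carries a non-negative rank-$1$ matrix $Q'$ of the same mass as $Q$, and
\[
\sum_{(i,j)\text{ in finished blocks}}\frac{(Q_{ij}-Q'_{ij})^2}{Q'_{ij}}\le16\eps .
\]
\end{lemma}

\begin{proof}
Take $\cI,\cJ$ from Proposition~\ref{prop:grid}, and let $b=C_1\lambda^2\sqrt{r/\eps}$. The functions $M_0,M_1,M_2,\Gamma$ refer to these two partitions throughout.

Call a cell \emph{rare} if its measure is below $e^{-8b}$. Since $H(\cI)+H(\cJ)\le b$, the measures of the rare row and column cells sum to at most $1/8$. Merge all rare row cells into one, and likewise for the columns. This leaves a grid of at most $(e^{8b}+1)^2$ blocks. Label the blocks that involve a merged cell unfinished. They have $Q$-mass at most $1/8$, because $\mu$ and $\nu$ are the marginals of $Q$.

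In every other block, put the rows with $M_1>16r$ in one part, and split the remaining rows by the value of $\lfloor M_1/\sqrt\eps\rfloor$. Split the columns in the same way by $M_2$. This multiplies the number of blocks by at most $(16r/\sqrt\eps+2)^2$, which is within the stated bound. Label the blocks with $M_1>16r$ or $M_2>16r$ unfinished. By \eqref{eq:moments},
\[
Q(M_1>16r)=\E[M_1\mathbf 1\{M_1>16r\}]\le\frac{\E M_1^2}{16r}\le\frac1{16},
\]
and the same holds for $M_2$. These blocks thus have mass at most $1/8$.

Let $R$ be one of the remaining blocks, and put $m_R=\E[M\mid R]$. On $R$, the function $M-\Gamma=M_1+M_2-M_0$ is within $\sqrt\eps$ of a constant. Since the mean minimizes the squared error,
\[
\sum_R\E[\mathbf 1_R(M-m_R)^2]\le\E(|\Gamma|+\sqrt\eps)^2\le4\eps .
\]
Label the blocks with $m_R<1/4$ unfinished. They have mass at most $1/4$, so the total unfinished mass is at most $1/2$. On each other block, let $Q'_{ij}=m_R\mu_i\nu_j$. Its contribution to the required sum is $\E[\mathbf 1_R(M-m_R)^2]/m_R$, and these contributions add up to at most $16\eps$.
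\end{proof}

\begin{theorem}[Square-root law]\label{th:main}
Let $Q$ be a probability matrix of rank at most $r$, and let $\eps>0$. There is a recursive partition $\Pi$ with
\[
|\Pi|\le\exp\bigl(C\lambda^2\sqrt{r/\eps}\bigr)
\]
such that every probability matrix $P$ of the same size satisfies
\[
\KL(P;\LP(P))\le2\KL(P;Q)+\log(1+\eps).
\]
In particular, $\KL(Q;\LP(Q))\le\log(1+\eps)$.
\end{theorem}

\begin{proof}
We construct $\Pi$ and a matrix $Q'\ge0$ that has rank at most one on each block, has the same block masses as $Q$, and satisfies $\sum_{ij}(Q_{ij}-Q'_{ij})^2/Q'_{ij}\le\eps$.

If $\eps\ge r$, a single block with $Q'_{ij}=\mu_i\nu_j$ suffices by \eqref{eq:moments}. Otherwise apply Lemma~\ref{lem:round} with $\eps/64$. The finished blocks contribute at most $\eps/4$. Each unfinished block is a submatrix and so has rank at most $r$. If its mass is zero, put $Q'=0$ there. If not, normalize it, recurse with parameter $3\eps/2$, and scale the result back. The unfinished blocks contribute at most $\frac12\cdot\frac{3\eps}2$, so the total is at most $\eps$. The recursion stops when the parameter reaches $r$, and
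\[
\log|\Pi|\le\sum_{k\ge0}8C_2\lambda^2\sqrt{\frac{r}{(3/2)^k\eps}}\le C\lambda^2\sqrt{r/\eps}.
\]

Now assume $\KL(P;Q)<\infty$. Both $Q$ and $Q'$ have mass one, so $\sum Q_{ij}^2/Q'_{ij}\le1+\eps$. By Jensen's inequality,
\[
\KL(P;Q')-2\KL(P;Q)=\sum_{P_{ij}>0}P_{ij}\log\frac{Q_{ij}^2}{P_{ij}Q'_{ij}}\le\log(1+\eps).
\]
Inequality \eqref{eq:opt} completes the proof.
\end{proof}

\subsection{Comparison with KL-NMF}

When $Q$ has a non-negative factorization, we can remove the factor $2$ and one logarithm. The proof samples from the factors and treats their large coordinates separately. Taking $Q$ to be a global optimum gives the comparison with KL-NMF.

\begin{theorem}\label{th:nmf}
Let $P,Q$ be probability matrices, where $Q$ has non-negative rank at most $r$, and let $1/r\le\eps\le r$. There is a partition $\Pi$ with $|\Pi|\le\exp(C\lambda\sqrt{r/\eps})$ such that
\[
\KL(P;\LP(P))\le\KL(P;Q)+\log(1+\eps).
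\]
It is obtained by grouping the columns and then grouping the rows within each column group.
\end{theorem}

\begin{proof}
Assume $\KL(P;Q)<\infty$. Write $Q_{ij}=\sum_zw_za_z(i)b_z(j)$ with probability vectors $w,a_z,b_z$. Split the $z$-th term into $\lceil rw_z\rceil$ equal terms, which gives fewer than $2r$ terms. Add terms with weight zero and uniform factors until there are exactly $2r$. Now every $w_z\le1/r$.

Let $\mu$ and $\nu$ be the unweighted averages of the $a_z$ and of the $b_z$. Put $\alpha_z(i)=w_za_z(i)/(2\mu_i)$ and $\beta_z(j)=2b_z(j)/\nu_j$. Then
\[
Q_{ij}=\mu_i\nu_jM_{ij},\qquad M_{ij}=\sum_z\alpha_z(i)\beta_z(j),\qquad \sum_z\alpha_z(i)\le1,\qquad\sum_z\beta_z(j)=4r .
\]
Let $k=\lceil\sqrt{8r/\eps}\,\rceil\le4r$ and $\eta=4r/k^2\le\eps/2$. Group the columns by the set $G(j)=\{z:\beta_z(j)>4r/k\}$, which has fewer than $k$ elements.

Each row $i$ draws $z_1,\dots,z_k$ independently from $\alpha(i)$, with the missing probability assigned to a null symbol for which $\beta=0$. Within the column group with set $G$, group the rows by their samples and by the rounded values $\hat\alpha_z(i)=\lceil k^2\alpha_z(i)\rceil/k^2$ for $z\in G$. There are at most $(2r+1)^{2k}(k^2+1)^k$ blocks, which is within the stated bound.

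Define
\[
S_{ij}=\sum_{z\in G(j)}\alpha_z(i)\beta_z(j)+\sum_{l=1}^k\xi_l,\qquad \xi_l=\frac{\beta_{z_l}(j)}k\,\mathbf 1\{z_l\notin G(j)\}\in[0,\eta].
\]
Then $\E S_{ij}=M_{ij}$, where the expectation is over the samples. Obtain $N_{ij}$ from $S_{ij}$ by replacing $\alpha$ with $\hat\alpha$ in the first sum and adding $\eta$. Thus $S+\eta\le N\le S+2\eta$. On each block $N_{ij}$ depends only on $j$, so $Q'_{ij}=\mu_i\nu_jN_{ij}/W$ has rank one there. The normalizing constant satisfies $\E W\le1+2\eta\le1+\eps$.

Fix $(i,j)$. Since $\xi_l\le\eta$ and $\xi_l$ is independent of $S-\xi_l$,
\[
\E\frac{\xi_l}{S}\ge\E\frac{\xi_l}{S-\xi_l+\eta}\ge\E\xi_l\;\E\frac1{S+\eta}.
\]
The deterministic part of $S$ satisfies the same bound. Summing gives $1\ge M\,\E[1/(S+\eta)]$, and so $\E\log(M/N)\le0$ whenever $M>0$. It follows that
\[
\E\KL(P;Q')=\KL(P;Q)+\sum_{ij}P_{ij}\,\E\log\frac{M_{ij}}{N_{ij}}+\E\log W\le\KL(P;Q)+\log(1+\eps).
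\]
Fix samples that achieve this bound, and apply \eqref{eq:opt}.
\end{proof}

\section{Matrices That Need Many Blocks}

We now prove the lower bound in \eqref{eq:law}. The example is a weighted form of set disjointness under a product distribution \citep{babai}. Index both rows and columns by $[q]^s$, where $q\ge2$, and let $U$ be the uniform distribution on pairs $(x,y)$. Define
\[
M(x,y)=\frac qs\,\#\{l:x_l=y_l\},\qquad P(x,y)=M(x,y)\,U(x,y).
\]
This probability matrix has non-negative rank at most $sq$, with one term for each position and symbol.

Fix any partition $\Pi$, recursive or not, into at most $e^b$ blocks. Let $R$ be the block containing $(x,y)$. With expectations under $U$, put $M_1=\E[M\mid R,x]$, $M_2=\E[M\mid R,y]$ and $M_0=\E[M\mid R]$. Then $\LP(P)=NU$, where $N=M_1M_2/M_0$. We treat large and small $q$ separately.

\begin{lemma}\label{lem:large}
If $q\ge8s$ and $b\le s/25$, then $\KL(P;\LP(P))\ge(1-5\sqrt{b/s})\log\frac q{8s}-\log2$.
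\end{lemma}

\begin{proof}
Fix a block, and let $\alpha_l$ and $\beta_l$ be the laws of $x_l$ and $y_l$ under the uniform distribution on it. Then $M_1=\frac1s\sum_lq\beta_l(x_l)$. Write $\mathrm{TV}$ for total variation distance from the uniform law on $[q]$. The function $a\mapsto(1-q\beta_l(a))_+$ takes values in $[0,1]$ and has uniform mean $\mathrm{TV}(\beta_l)$. Hence
\[
\E[(1-M_1)_+\mid R]\le\frac1s\sum_l\bigl(\mathrm{TV}(\alpha_l)+\mathrm{TV}(\beta_l)\bigr)\le\sqrt{\frac{\log(1/U(R))}s}.
\]
For the last step, subadditivity of entropy shows that the $2s$ KL divergences from the uniform law sum to at most $\log(1/U(R))$. We then apply the inequalities of Pinsker and Cauchy--Schwarz.

Averaging over $R$ gives $\E(1-M_1)_+\le\gamma$, where $\gamma=\sqrt{b/s}$. Since $\E M_1=1$, also $\E(M_1-1)_+\le\gamma$. Thus $P(M_1>2)=\E[M_1\mathbf 1\{M_1>2\}]\le2\gamma$, and likewise for $M_2$. Moreover $P(M_0<1/2)\le\E(1-M_0)_+\le\gamma$.

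The event $\{M>0,\,N\le8\}$ therefore has probability at least $1-5\gamma$ under $P$. Under $\LP(P)$ it has probability at most $8U(M>0)\le8s/q$. The data processing inequality for this event gives the claim.
\end{proof}

The next proof adapts the concentration argument used for the gap Hamming problem by \citet{vidick} and \citet{sherstov}.

\begin{lemma}\label{lem:small}
If $s\ge C_3q$ and $b\le c_1s$, then $\KL(P;\LP(P))\ge c_1q/s$.
\end{lemma}

\begin{proof}
We take $C_3$ large and $c_1$ small. Let $w(x)$ be the concatenation of the $s$ vectors $\sqrt q\,(e_{x_l}-\mathbf 1/q)$, so that $M=1+\langle w(x),w(y)\rangle/s$. For uniform $x$, the vector $w(x)$ has mean zero and identity covariance on a space of dimension $n=s(q-1)$. Let $\Sigma_I$ be its covariance on this space when $x$ is uniform on $I$.

We first show that if $I$ has density at least $8e^{-s/1024}$, then at least $3n/4$ eigenvalues of $\Sigma_I$ are at least $1/8$. Let $E$ be the projection onto the span of eigenvectors for the $k=\lceil n/4\rceil\ge sq/8$ smallest eigenvalues. Let $a$ be the mean of $w$ on $I$, and put $f=\|E(w-a)\|$. This is a convex $1$-Lipschitz function of $w$. For uniform $x$, the $s$ parts of $w$ are independent and have diameter $\sqrt{2q}$. The convex concentration inequality of \citet{talagrand} gives
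\[
\Pr(|f-\operatorname{med}f|\ge z)\le4e^{-z^2/(8q)}.
\]
Since $\E f^2\ge k$, we obtain $\operatorname{med}f\ge\sqrt k-\sqrt{32q}\ge\frac34\sqrt k$. Hence $\Pr(f\le\sqrt k/2)\le4e^{-s/1024}$, and $f^2\ge k/4$ on at least half of $I$. The $k$ smallest eigenvalues thus sum to at least $k/8$, which proves the assertion.

With probability at least $1-8e^{b-s/1024}\ge1/2$, the block $R=I\times J$ has $U(R)\ge8e^{-s/1024}$. The assertion then applies to both $I$ and $J$. Two orthogonal projections of rank at least $3n/4$ have a product of trace at least $n/2$, so $\tr(\Sigma_I\Sigma_J)\ge n/128$.

Draw $R$ with probability $U(R)$, and then draw $x^1,x^2\in I$ and $y^1,y^2\in J$ independently and uniformly. Each of the four pairs has law $U$. For $k,l\in\{1,2\}$, write $M^{kl}=M(x^k,y^l)$ and $N^{kl}=N(x^k,y^l)$, and put
\[
\sigma=\sqrt{q/s},\qquad Z^{kl}=(M^{kl}-1)/\sigma,\qquad \Delta=Z^{11}+Z^{22}-Z^{12}-Z^{21}.
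\]
The moments of the binomial law give $\E(Z^{kl})^2\le1$ and $\E(Z^{kl})^4\le4$. Therefore $\E\Delta^4\le4^5$, while
\[
\E\Delta^2=\frac{4\,\E\tr(\Sigma_I\Sigma_J)}{sq}\ge\frac1{128}.
\]
By the Paley--Zygmund inequality, $|\Delta|\ge1/16$ with probability at least an absolute constant $p_0>0$.

Suppose that $\KL(P;\LP(P))\le\kappa\sigma^2$ with $0<\kappa\le1$. The KL divergence dominates the squared Hellinger distance, so $\E(\sqrt M-\sqrt N)^2\le\kappa\sigma^2$. Put $T=4/\sqrt{p_0}$. By Chebyshev's inequality and a union bound, some outcome has $|\Delta|\ge1/16$ and, at all four pairs,
\[
|Z|\le T,\qquad|\sqrt M-\sqrt N|\le T\sqrt\kappa\,\sigma .
\]
We may assume $\sigma\le1/(64T^2)$. At these pairs, then, $M,N\le4$ and $|M-N|\le4T\sqrt\kappa\,\sigma$. Since $N^{11}N^{22}=N^{12}N^{21}$,
\[
|M^{11}M^{22}-M^{12}M^{21}|\le64T\sqrt\kappa\,\sigma .
\]
The left-hand side equals $|\sigma\Delta+\sigma^2(Z^{11}Z^{22}-Z^{12}Z^{21})|$, which is at least $\sigma/16-2T^2\sigma^2\ge\sigma/32$. Hence $\kappa\ge(2048T)^{-2}$.
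\end{proof}

\begin{theorem}\label{th:lower}
If $1\le\log K\le cr$, there is a probability matrix $P$ of non-negative rank at most $r$ such that every partition $\Pi$ into at most $K$ blocks satisfies
\[
\KL(P;\LP(P))\ge c\log\Bigl(1+\frac r{\log^2K}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $b=\log K$ and $s=\lceil C_4b\rceil$, where $C_4=\max\{100,1/c_1,2C_3\}$. For small $c$ we have $r/s\ge2$. Lemma~\ref{lem:small} with $q=\min\{\lfloor r/s\rfloor,\lfloor s/C_3\rfloor\}$ gives error $\Omega(\min\{1,r/b^2\})$. This suffices unless $r/b^2$ exceeds a large constant. In that case Lemma~\ref{lem:large} with $q=\lfloor r/s\rfloor$ gives error at least $\frac12\log\frac q{8s}-\log2\ge\frac14\log(1+r/b^2)$.
\end{proof}

For large $r$ and $1/r\le\eps\le1$, error $\eps$ therefore requires $\exp(\Omega(\sqrt{r/\eps}))$ blocks. Below the square-root threshold we also obtain the leading constant. If $\log K=r^{\alpha+o(1)}$ with $0\le\alpha<1/2$, then Theorem~\ref{th:main} and Lemma~\ref{lem:large}, with $s=\lceil\log K\log r\rceil$ and $q=\lfloor r/s\rfloor$, give
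\[
\mathrm{err}(r,K)=(1-2\alpha+o(1))\log r .
\]
A single block has error at most $\log r$, by \eqref{eq:moments} and Jensen's inequality. In the worst case, then, polynomially many blocks are asymptotically no better than one.

\section{Connection between Rank Reduction and Communication}

A recursive partition describes a conversation between a player who knows the row and a player who knows the column. The \emph{approximate rank} of a $0/1$ matrix $F$ is the least rank of a real matrix that differs from $F$ by at most $1/3$ in every entry. \citet{lovett14} asked whether the square-root bound for rank extends to approximate rank and randomized protocols. By the minimax principle, this asks for a short deterministic protocol with small error under every input distribution. We give one for every product distribution, improving in that setting on the $O(r)$ bound of \citet{gal}.

\begin{theorem}\label{th:cc}
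Let $F$ have approximate rank at most $r$, and let $0<\delta<1$. For every product distribution, some deterministic protocol with $O(\delta^{-3/2}\lambda^2\sqrt r)$ bits computes $F$ with error probability at most $\delta$.
\end{theorem}

\begin{proof}
Let $G$ be the approximating matrix, and put $M=(3G+1)/5$ entrywise. Then $M$ has rank at most $r+1$. Its entries lie in $[0,2/5]$ where $F=0$ and in $[3/5,1]$ where $F=1$. Apply Proposition~\ref{prop:grid} with $\eps=\delta/800$, and let $b=O(\lambda^2\sqrt{r/\delta})$ be the entropy bound. Then $\Pr(|\Gamma|\ge1/20)\le\delta/2$.

The cells of measure below $e^{-2b/\delta}$ have total measure at most $\delta/2$. A player whose input lies in such a cell gives up. Otherwise both players name their cells, using $O(b/\delta)$ bits. The row player sends $M_1$ to within $1/20$, and the column player adds $M_2-M_0$. If $|\Gamma|<1/20$, the result differs from $M$ by less than $1/10$ and so determines $F$.
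\end{proof}

\section{Conclusion}

We have shown that $K$ mean-field blocks approximate a non-negative matrix of rank $r$ with a worst-case error governed by $r/\log^2K$. Splitting both rows and columns reduces the logarithm of the required number of blocks from order $r$ to order $\sqrt r$, up to logarithmic factors, and no partition does better. Non-negativity of the entries is enough for this, so rank and non-negative rank obey the same law.

Three questions remain. The bounds on $\log K$ differ by a factor $\log^2r$. We do not know whether the factor $2$ in Theorem~\ref{th:main} can be replaced by $1$, as it is in Theorem~\ref{th:nmf}. Finally, Lemma~\ref{lem:key} uses the independence of rows and columns, so Theorem~\ref{th:cc} does not settle Lovett's question for correlated inputs.

\end{document}
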